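# Sharp Generalization Bounds for Neural Signed Distance Functions via a Critical Loss Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Signed Distance Functions (SDFs) are trained by penalizing an Eikonal residual at finitely many points. Krishnan and Duraiswami bounded their uniform error by the training losses, assuming that the gradient of the network never vanishes. We observe that this assumption forces an error of at least half the inradius, and we prove bounds that do not need it.

For the viscous (ViscoReg) loss with viscosity $\varepsilon$, we find an exact threshold. An $L^1$ loss below $8\pi\varepsilon^3$ by a fixed fraction gives error at most $2\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, plus boundary and sampling terms. Both constants, $8\pi$ and $2$, are optimal. For the inviscid loss $L$ and a network whose Laplacian is at most $K$, the worst-case error has order $L^{1/3}+K\sqrt L$ until $L$ reaches order $K^{-3}$, where it jumps to order one. For $M$ domain points and $N$ surface points, evenly spread, the sampling terms have orders $M^{-1/3}$ and $N^{-1}$. The underlying stability estimates hold on every bounded open set in every dimension $n\ge2$.

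## 1 Introduction

A Neural SDF describes a surface $\partial\Omega$ as the zero set of a network $u_\theta$ fitted to a point cloud (Gropp et al., 2020; Sitzmann et al., 2020). In the enclosed volume $\Omega$, the target $u(x)=\operatorname{dist}(x,\partial\Omega)$ is the viscosity solution of

$$|\nabla u|=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$

Many other functions satisfy (1) almost everywhere. To steer training away from them, the ViscoReg method of Krishnan and Duraiswami (2025) penalizes

$$r_\varepsilon[v]:=|\nabla v|-1-\varepsilon\Delta v \tag{2}$$

and gradually lowers $\varepsilon$ to zero. Their main theorem bounds the error of a trained network in $\mathbb R^3$ by its manifold loss $L_m$ and Eikonal loss $L_{eik}$:

$$\|u-u_\theta\|_\infty\lesssim M_\theta L_m^{1/2}+M_\theta C_\theta^{-2}L_{eik}^{1/2}+O\big((M+N)^{-1/6}\big)+O\big(N^{-\beta/2}\big). \tag{3}$$

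Here $M_\theta$ bounds the $W^{6,1}$ norms of $|\nabla u_\theta|$ and $u_\theta|_{\partial\Omega}$, and $\beta$ is a quadrature exponent. The theorem assumes $C_\theta^{-1}\le|\nabla u_\theta|\le C_\theta$ throughout $\Omega$.

A smooth function close to $u$ has an interior maximum, so it violates this assumption. Thus (3) never applies to an accurate network, and the following question remains: **how small must the training loss be to guarantee that a network is close to the SDF?**

Our contributions are as follows.

- We prove generalization bounds with no lower bound on the gradient (Theorem 1). They cover both the viscous and the inviscid loss, hold whether or not the network is a minimizer, and can be arbitrarily small.
- We identify the critical value $8\pi\varepsilon^3$ of the viscous loss. For the inviscid loss, we determine the worst-case error under a one-sided bound on the Laplacian. Explicit examples show that both results are sharp (Theorem 2).
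- We improve the domain sampling exponent from $1/6$ to $1/3$. The surface sampling exponent improves from $\beta/2$, which is $1/4$ for Monte Carlo sampling, to $1$. Random samples cost only logarithmic factors.

## 2 Related Work

### 2.1 Surface Reconstruction

Viscosity regularization appears in the grid method of Pumarola et al. (2022). The recovery of distances from the logarithm of a screened Poisson solution goes back to Varadhan (1967), and Hasebe et al. (2024) study its rate. We use this Hopf–Cole substitution to build barriers. Karki et al. (2026) convert a uniform error in the implicit function into a Hausdorff error for the surface.

### 2.2 Implicit Neural Representations

DiGS (Ben-Shabat et al., 2022) and StEik (Yang et al., 2023) supplement the Eikonal loss with second-order penalties. PHASE (Lipman, 2021) and HotSpot (Wang et al., 2025) use energies related to the screened Poisson equation. Park and Hahn (2026) prove a uniform error bound for the exact minimizer of a penalized continuous energy. Our bounds concern arbitrary networks and their sampled residuals. The closest earlier result of this type is (3), whose setting we adopt.

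### 2.3 Neural PDE Solvers

We follow the general scheme of combining PDE stability with a sampling estimate (Mishra and Molinaro, 2023). Esteve-Yagüe et al. (2026) discuss why a zero residual need not select the viscosity solution. Bokanowski et al. (2026) obtain $\ell^\infty$ and $\ell^2$ estimates from residuals of monotone difference schemes. Gomes et al. (2026) give a residual certificate for a periodic viscous problem.

One-sided second-order conditions are a classical uniqueness criterion (Lions, 1982). For semiconcave approximations of the Cauchy problem, Lin and Tadmor (2001) bound the $L^1$ error by the $L^1$ residual; see also Camilli et al. (2023). We borrow their underlying mechanism: such a condition limits the compression of volume along characteristics. Our estimate is in the uniform norm and has the optimal polynomial dependence on the one-sided constant.

The rate $\varepsilon\log(1/\varepsilon)$ is known for *exact* viscous solutions in several settings (Chaintron and Daudin, 2025; Cirant and Goffi, 2025; Meng, 2025). We determine how large an $L^1$ residual this rate tolerates. To our knowledge, neither this threshold nor the inviscid estimate below was previously known.

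## 3 Error Analysis

Let $\Omega\subset\mathbb R^n$ be bounded and open, with $n\ge2$. Write $u=\operatorname{dist}(\cdot,\partial\Omega)$, and let $R=\max_{\bar\Omega}u$ be the inradius. Norms are taken over $\Omega$. We write $B_s(x)$ for an open ball and $t_+=\max(t,0)$. For a function $v$, set $G(v)=\max_{\partial\Omega}|v|$.

### 3.1 Neural Signed Distance Functions

For statements about networks, $n=3$ and $\Omega$ is connected with smooth boundary. A network $u_\theta$ may be any smooth function on $\mathbb R^3$, for example a sine network. Given surface points $x_1,\dots,x_N\in\partial\Omega$ and domain points $y_1,\dots,y_M\in\Omega$, define

$$L_m=\frac1N\sum_{i=1}^N|u_\theta(x_i)|,\qquad L_\varepsilon=\frac{|\Omega|}{M}\sum_{j=1}^M\big|r_\varepsilon[u_\theta](y_j)\big|\qquad(\varepsilon\ge0).$$

Thus $L_\varepsilon$ discretizes $\|r_\varepsilon[u_\theta]\|_1$. The loss $L_{eik}$ in (3) averages over both point sets, so $L_0\le|\Omega|(1+N/M)L_{eik}$.

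### 3.2 Generalization Error

We first explain why the hypotheses of (3) must change.

**Proposition 1.** *Let $v\in C^1(\Omega)\cap C(\bar\Omega)$.*

1. *If $\nabla v$ has no zero in $\Omega$, then $\|u-v\|_\infty\ge R/2$.*
2. *If a number bounds both $\|u-v\|_\infty$ and $\|u+v\|_\infty$, then it is at least $R$.*

*Proof.* In the first case $v$ attains its maximum on $\partial\Omega$, so $\|u-v\|_\infty\ge\max\{G(v),R-G(v)\}$. The second claim follows from $2u=(u-v)+(u+v)$. ∎

The right side of (3) is unchanged when the network is negated. A useful bound must break this symmetry. The viscous residual does so, and so does an upper bound on the Laplacian. We give a stability estimate for each. Put

$$\kappa_n=\int_{\mathbb R^n}e^{-|x|}\,dx=n!\,|B_1|,\qquad\text{so that }\kappa_3=8\pi.$$

In both lemmas, $v\in C^2(\mathbb R^n)$ satisfies $|\nabla v|\le\Lambda$ in $\Omega$, with $\Lambda\ge1$, and $\eta,L\ge0$.

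**Lemma 1 (Viscous stability).** *Let $\varepsilon>0$. Suppose that*

$$\int_\Omega\big(|r_\varepsilon[v]|-\eta\big)_+\le L\qquad\text{and}\qquad\sigma:=1-\eta-\frac{L}{\kappa_n\varepsilon^n}>0.$$

*Then, with $C$ depending only on $n$,*

$$\|u-v\|_\infty\le G(v)+2\eta R+(n-1)\,\varepsilon\log\Big(1+\frac R\varepsilon\Big)+C\varepsilon\Big(\Lambda+\log\frac1\sigma\Big).$$

**Lemma 2 (Inviscid stability).** *There are $c,C>0$, depending only on $n$ and $\Lambda$, with the following property. Suppose that $\Delta v\le K$ in $\Omega$, where $K\ge1/R$, and that*

$$\int_\Omega\big(|r_0[v]|-\eta\big)_+\le L\le cK^{-n}.$$

*Then*

$$\|u-v\|_\infty\le G(v)+C\Big(\eta R+L^{1/n}+R^{\frac{n-1}{n+1}}\big(K^{n-1}L\big)^{\frac2{n+1}}\Big).$$

The appendix proves both lemmas. To apply them to networks, we make two assumptions.

*Assumption 1:* $|\nabla u_\theta|\le\Lambda$ in $\Omega$, with $\Lambda\ge1$.

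This is only the upper half of the gradient assumption in (3).

*Assumption 2:* The samples have resolutions $h>0$ and $\ell\in(0,1]$ in the following sense.

- The domain has a measurable partition into sets $Q_j\subset\bar B_h(y_j)$ of equal volume $|\Omega|/M$.
- For some $\gamma>0$, every geodesic disc in $\partial\Omega$ of radius $s\in[\ell,1]$ contains at least $\gamma Ns^2$ surface points.

Evenly spread samples have $h\asymp M^{-1/3}$ and $\ell\asymp N^{-1/2}$. Random samples are discussed in Appendix A.6.

Let $H$ be the Lipschitz constant of $r_\varepsilon[u_\theta]$ on $\Omega$. Let $S>0$ bound the operator norm of the intrinsic Hessian of $u_\theta|_{\partial\Omega}$. Define the boundary term

$$E_\partial=\max\Big\{\sqrt{2SL_m/\gamma},\ \ 2L_m/\gamma,\ \ S\ell^2\Big\}.$$

**Theorem 1.** *Let $u_\theta$ be any network, and let Assumptions 1–2 hold.*

*(a) **Viscous loss.** Let $\varepsilon>0$, and suppose that $\sigma:=1-Hh-L_\varepsilon/(8\pi\varepsilon^3)>0$. Then, with an absolute constant $C$,*

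$$\|u-u_\theta\|_\infty\le E_\partial+2RHh+2\varepsilon\log\Big(1+\frac R\varepsilon\Big)+C\varepsilon\Big(\Lambda+\log\frac1\sigma\Big). \tag{4}$$

*(b) **Inviscid loss.** Let $\varepsilon=0$ and $K\ge\max\{1/R,\ \sup_\Omega\Delta u_\theta\}$. There are $c_\Lambda,C_\Lambda>0$, depending only on $\Lambda$, such that $L_0\le c_\Lambda K^{-3}$ implies*

$$\|u-u_\theta\|_\infty\le E_\partial+C_\Lambda\Big(RHh+L_0^{1/3}+K\sqrt{RL_0}\Big). \tag{5}$$

**Proof Sketch:** We split the residual into a uniformly small part, caused by sampling, and a part whose integral is at most the training loss. For (a), we construct for each point a subsolution that absorbs a point source of any subcritical mass while moving by only $O(\varepsilon)$ in local average. Since $r_\varepsilon$ is convex, mixtures of these subsolutions absorb every residual of that mass. A linear barrier gives the opposite inequality. For (b), we follow the gradient descent trajectories of $u_\theta$ in space. We restart them from a small ball after each time interval of order $1/K$, which prevents an exponential loss in $K$. The appendix gives the details.

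Theorem 1 retains the dependence $L_m^{1/2}$ in (3). Its sampling terms have orders $M^{-1/3}$ and $N^{-1}$. As in (3), their constants depend on the network, here through $H$ and $S$. The interior loss terms involve no high-order norm. On every smooth domain there are sine networks for which (4) or (5) is arbitrarily small (Appendix A.6).

The exponent $1/2$ on $L_{eik}$ in (3) comes at the price of the factor $M_\theta$. It can be recovered by taking $L=0$ and $\eta=\|r_0[v]\|_\infty$ in Lemma 2, and then interpolating as Krishnan and Duraiswami do. By Proposition 1, the resulting bound is never below $R$. With only $\Lambda$ and $K$ controlled, the exponent $1/3$ in (5) is optimal, as we show next.

## 4 Optimality and Consequences for ViscoReg

### 4.1 Matching Examples

**Theorem 2.** *Let $\Omega$ be the unit ball of $\mathbb R^3$. In each case below there is a function $v\in C^2(\mathbb R^3)$, vanishing on $\partial\Omega$, with the stated properties. The constants $c,C>0$ are absolute.*

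1. *For $\kappa>8\pi$ and $0<\varepsilon\le1/2$: $|\nabla v|$ is bounded in terms of $\kappa$ alone, $\|r_\varepsilon[v]\|_1<\kappa\varepsilon^3$, and both $\|u-v\|_\infty$ and $\|u+v\|_\infty$ exceed $1/3$.*
2. *For $0<\varepsilon\le1/2$: $|\nabla v|\le1$, $r_\varepsilon[v]=0$, and $\|u-v\|_\infty\ge2\varepsilon\log(1/\varepsilon)-C\varepsilon$.*
3. *For $K\ge1$ and $0<L\le K^{-3}$: $|\nabla v|\le1$, $\Delta v<K$, $\|r_0[v]\|_1<L$, and $\|u-v\|_\infty\ge c(L^{1/3}+K\sqrt L)$.*
4. *For $K\ge1$: $|\nabla v|\le1$, $\Delta v<K$, $\|r_0[v]\|_1<68K^{-3}$, and $\|u-v\|_\infty>1/2$.*

These examples transfer to sine networks and sampled losses (Appendix A.6). Hence $8\pi$ cannot be increased in Theorem 1(a), and the coefficient $2$ of the logarithm cannot be decreased. In Theorem 1(b), both loss terms and the threshold have the correct order.

### 4.2 ViscoReg

The value $8\pi\varepsilon^3$ is the asymptotic cost of one spurious conical pit, which is the first example in Theorem 2. Theorem 1 shows that no arrangement of defects can cause an error of order one at a lower cost.

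This gives a criterion for annealing. At every iterate satisfying

$$L_\varepsilon\le4\pi\varepsilon^3\qquad\text{and}\qquad Hh\le1/4,$$

the bound (4) holds with $\sigma\ge1/4$, regardless of the earlier course of training.

The squared loss has the same critical scale. Suppose that $\eta:=\|r_\varepsilon[v]\|_2^2/(8\pi\varepsilon^3)$ lies in $(0,1/2]$. Since $(|t|-\eta)_+\le t^2/(4\eta)$, Lemma 1 applies with $L=2\pi\varepsilon^3$ and gives

$$\|u-v\|_\infty\le G(v)+\frac{R\,\|r_\varepsilon[v]\|_2^2}{4\pi\varepsilon^3}+2\varepsilon\log\Big(1+\frac R\varepsilon\Big)+C\Lambda\varepsilon.$$

For bounded $\Lambda$ and vanishing boundary error, a squared loss of $o(\varepsilon^3)$ therefore forces convergence. A squared loss of $O(\varepsilon^3)$ does not, by the first example.

## 5 Conclusion

We have given generalization bounds for Neural SDFs that apply to accurate networks, with an exact threshold for the viscous loss and optimal rates for the inviscid loss. The bounds certify a network once its loss is small; they do not show that an optimizer reaches such a loss. Like (3), they concern the enclosed volume and noiseless samples. We do not claim that the boundary and sampling terms are optimal.

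## A Appendix: Mathematical Proofs

### A.1 Preliminaries

Write $G=G(v)$, and let $\langle f\rangle_E$ denote the mean of $f$ over $E$. Integrating along a segment to a nearest boundary point gives

$$|v|\le G+\Lambda u,\qquad|u-v|\le G+(1+\Lambda)u. \tag{6}$$

We use the following weak maximum principle (Gilbarg and Trudinger, 2001, Theorem 8.1). Let $D$ be bounded and open, $b\in L^\infty(D;\mathbb R^n)$, and $f\in H^1(D)\cap C(\bar D)$. If $-\Delta f+b\cdot\nabla f\le0$ in distributions and $f\le0$ on $\partial D$, then $f\le0$ in $D$.

This yields a comparison principle for $r_\varepsilon$ when $\varepsilon>0$. Indeed, if $r_\varepsilon[w]\le r_\varepsilon[v]$, then $f=w-v$ satisfies $-\varepsilon\Delta f\le|\nabla f|$. The right side equals $b\cdot\nabla f$ for a measurable $b$ with $|b|\le1$.

**Lemma 3 (Radial profiles).** *There are nonnegative, compactly supported functions $\chi_T$, for $T\ge1$, and $\chi_*$ in $W^{1,1}(\mathbb R^n)$ such that, in distributions,*

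$$|\nabla\chi_T|+\Delta\chi_T=\frac{n-1}{|x|}\mathbf 1_{B_T}-m_T\delta_0,\qquad|\nabla\chi_*|+\Delta\chi_*=\mathbf 1_{B_1}-m_*\delta_0.$$

*Here $m_*>0$ and $0\le\kappa_n-m_T\le Ce^{-T/2}$. The means of $\chi_T$ and $\chi_*$ over any unit ball are at most $CT$ and $C$, respectively. The constants $m_*$ and $C$ depend only on $n$.*

*Proof.* Take $f(s)=(n-1)/s$ for $\chi_T$. Take $f=1$ and $T=1$ for $\chi_*$. Define

$$k(s)=e^ss^{1-n}\int_s^Tf(t)t^{n-1}e^{-t}\,dt\quad(0<s\le T),$$

set $k=0$ beyond $T$, and let $\chi(x)=\int_{|x|}^\infty k(s)\,ds$.

The function $k$ is continuous on $(0,\infty)$, and $(s^{n-1}k)'=s^{n-1}(k-f)$ on $(0,T)$. This proves the identities away from the origin. The Dirac mass is the limiting flux

$$n|B_1|\lim_{s\to0}s^{n-1}k(s)=\int_{B_T}f(|x|)e^{-|x|}\,dx.$$

For $f=(n-1)/s$, the integral over all of $\mathbb R^n$ is $n!\,|B_1|$, and its tail is at most $Ce^{-T/2}$.

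In both cases $f(s)\le(n-1)/s$ on $(0,T)$. Hence

$$k(s)\le(n-1)s^{1-n}\int_0^\infty(s+t)^{n-2}e^{-t}\,dt\le C(s^{1-n}+s^{-1}).$$

Thus $\nabla\chi\in L^1$ and $\chi(x)\le C(T+|x|^{1-n})$, which gives the bounds on the means. ∎

### A.2 Proof of Lemma 1

Replacing $v(x)$ by $v(\varepsilon x)/\varepsilon$ reduces the claim to $\varepsilon=1$. Write $r=r_1$, and set

$$\mu=(|r[v]|-\eta)_+\mathbf 1_\Omega,\qquad m=\int\mu.$$

The function $\mu$ is bounded, and

$$m\le(1-\eta-\sigma)\kappa_n\le(1-\eta)(1-\sigma)\kappa_n. \tag{7}$$

Fix $x_0\in\Omega$ and put $d=u(x_0)$. By (6), we may assume $d>2n+1$. With $B=B_1(x_0)$, we have $|v(x_0)-\langle v\rangle_B|\le\Lambda$. It therefore suffices to estimate this mean.

**Step 1: A background subsolution.** Since $t-1\le(t^2-1)/2$, every positive $C^2$ function $\psi$ satisfies

$$r[-2\log\psi]\le\frac2\psi\Big(\Delta\psi-\frac14\psi\Big). \tag{8}$$

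Let $\phi(|x|)$ be the mean of $e^{\omega\cdot x/2}$ over unit vectors $\omega$. As a function of $x$, it satisfies $\Delta\phi=\phi/4$ and $|\nabla\phi|\le\phi/2$. It is radially increasing, with $\phi(0)=1$. Restricting the mean to a cap of angular radius $(1+d)^{-1/2}$ gives

$$\phi(d)\ge c\,e^{d/2}(1+d)^{-(n-1)/2}.$$

Set $U(x)=2\log\big(\phi(d)/\phi(|x-x_0|)\big)$. Then $U$ is 1-Lipschitz, $U\le0$ on $\partial\Omega$, and $(\Delta-\frac14)e^{-U/2}=0$. Moreover,

$$U(x_0)\ge d-(n-1)\log(1+d)-C. \tag{9}$$

**Step 2: Absorbing one point source.** By Lemma 3, we can choose $T=C\log(2/\sigma)\ge1$ so that $m_T\ge(1-\sigma/2)\kappa_n$. Put $A=2e^T/\sigma$. For $y\in\Omega$, write $\rho=|x-y|$ and define

$$W_y=-2\log\Big(e^{-U/2}+Ae^{-(U(y)+\rho)/2}\Big)=U-2\log(1+AE),$$

where $E=e^{(U(x)-U(y)-\rho)/2}$. Because $U$ is 1-Lipschitz, $e^{-\rho}\le E\le1$.

We have $(\Delta-\frac14)e^{-\rho/2}=-\frac{n-1}{2\rho}e^{-\rho/2}$. Therefore (8) gives

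$$r[W_y]\le-\frac{n-1}{\rho}\,\frac{AE}{1+AE}\le-\Big(1-\frac\sigma2\Big)\frac{n-1}{\rho}\mathbf 1_{\{\rho<T\}}.$$

This also holds in distributions across $y$. Indeed, $W_y$ is 1-Lipschitz, its second derivatives are $O(1/\rho)$ near $y$, and $n\ge2$.

Now set

$$w_y=W_y-(1-\sigma/2)\,\chi_T(\cdot-y).$$

The triangle inequality gives $r[W-\chi]\le r[W]+|\nabla\chi|+\Delta\chi$. Hence Lemma 3 yields

$$r[w_y]\le-(1-\sigma/2)\,m_T\,\delta_y\le-(1-\sigma)\kappa_n\delta_y. \tag{10}$$

Using $E\le1$ and the bound on the mean of $\chi_T$, we also have, uniformly in $y$,

$$w_y\le U,\qquad\langle w_y\rangle_B\ge U(x_0)-C\log(2/\sigma). \tag{11}$$

**Step 3: The lower bound.** If $m=0$, put $w=U$. Otherwise put

$$w=\frac1m\int w_y\,\mu(y)\,dy.$$

This function is Lipschitz, since $\mu$ is bounded and $\nabla\chi_T\in L^1$. It inherits (11). The triangle inequality, Fubini's theorem, (10) and (7) give $r[w]\le-\mu/(1-\eta)$. Consequently,

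$$r\big[(1-\eta)w-G\big]=(1-\eta)\,r[w]-\eta\le-\mu-\eta\le r[v].$$

On $\partial\Omega$ we have $(1-\eta)w-G\le-G\le v$. By comparison, $(1-\eta)w-G\le v$ in $\Omega$. Averaging over $B$ and using (9) and (11), we obtain

$$v(x_0)\ge d-G-\eta d-(n-1)\log(1+d)-\Lambda-C\log(2/\sigma). \tag{12}$$

**Step 4: The upper bound.** Choose $z\in\partial\Omega$ with $|x_0-z|=d$. In this step, let

$$\rho(x)=|x-z|,\qquad D=\Omega\setminus\bar B_{2n}(z),\qquad\mathcal Af=\nabla\rho\cdot\nabla f-\Delta f.$$

Then $B\subset D$ and $\mathcal Av\le1+\eta+\mu$ in $D$. By (6), $v\le G+2n\Lambda$ on $\partial D$. For radial functions,

$$\mathcal A\,f(\rho)=\Big(1-\frac{n-1}\rho\Big)f'(\rho)-f''(\rho),$$

and the coefficient of $f'$ is at least $1/2$ in $D$. In particular, $\mathcal A(2\rho)\ge1$. The function

$$P(\rho)=\rho+(n-1)\log(\rho-n+1)$$

is positive and concave for $\rho\ge2n$, with $P'=\rho/(\rho-n+1)$. Thus $\mathcal AP\ge1$.

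Let $F(t)=(1+e^{-t/4})^{-1}$, so that $0<F<1$ and $|F''|\le F'/4$. For each $y$,

$$\mathcal A\,F\big(\rho-\rho(y)\big)\ge\tfrac14F'\big(\rho-\rho(y)\big)\ge\tfrac14F'(1)\,\mathbf 1_{B_1(y)}\quad\text{in }D.$$

Lemma 3 gives $\mathcal A\chi_*(\cdot-y)\ge m_*\delta_y-\mathbf 1_{B_1(y)}$. Therefore the nonnegative function

$$\Gamma_y=\frac1{m_*}\Big(\chi_*(\cdot-y)+\frac4{F'(1)}F\big(\rho-\rho(y)\big)\Big)$$

satisfies $\mathcal A\Gamma_y\ge\delta_y$ in $D$, and $\langle\Gamma_y\rangle_B\le C$. Its integral against $\mu$ is Lipschitz, so the maximum principle gives

$$v\le G+2n\Lambda+P(\rho)+2\eta\rho+\int\Gamma_y\,\mu(y)\,dy\quad\text{in }D.$$

Averaging over $B$ and using $m\le\kappa_n$, we find

$$v(x_0)\le d+G+2\eta d+(n-1)\log(1+d)+C\Lambda.$$

Together with (12), this proves the lemma. ∎

### A.3 Proof of Lemma 2

Constants in this subsection depend only on $n$ and $\Lambda$. We may assume $L>0$, since the case $L=0$ follows by taking a limit. We first describe one descent step.

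**Lemma 4.** *Let $v\in C^2(\mathbb R^n)$ satisfy $|\nabla v|\le\Lambda$ and $\Delta v\le1$ in $\Omega$. Put $\nu=(1-|\nabla v|)_+$ and $w=U-v$, where $U$ is 1-Lipschitz. Let $B=B_s(x)\subset\Omega$, with $s\le1/(8\Lambda)$, and suppose that*

$$\int_{Z(x)}\nu\le m\le\frac{|B|}{16},\qquad Z(x):=\{z\in\Omega:|v(z)-v(x)|\le2\Lambda^2\}.$$

*Then there is $x'\in\bar\Omega$ with $w(x')\ge\langle w\rangle_B-Cms^{1-n}$, such that either $x'\in\partial\Omega$ or $v(x')\le v(x)-1/8$.*

*Proof.* Let $X_t$ be the flow of $-\nabla v$. For $y\in B$, let $\tau(y)$ be the smaller of $1$ and the exit time from $\Omega$. Before time $\tau(y)$, the trajectory stays in $Z(x)$. By Liouville's formula,

$$\det DX_t(y)=\exp\Big(-\int_0^t\Delta v(X_{t'}(y))\,dt'\Big)\ge e^{-1}.$$

Set $I(y)=\int_0^{\tau(y)}\nu(X_t(y))\,dt$. For measurable $E\subset B$, a change of variables gives

$$\int_EI\le e\int_{Z(x)}\nu(z)\,T_E(z)\,dz. \tag{13}$$

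Here $T_E(z)$ is the measure of the set of times $t$ such that $z=X_t(y)$ for some $y\in E$ with $t<\tau(y)$.

Since $T_B\le1$, we have $\int_BI\le em$. Choose

$$E=\{y\in B:\ \nu(y)\le1/2,\ I(y)\le1/2\}.$$

Markov's inequality gives $|B\setminus E|\le2m+2em\le8m\le|B|/2$.

Along the backward trajectory from $z$, the value of $v$ is nondecreasing. While the trajectory is in $E$, this value increases at rate $|\nabla v|^2\ge1/4$ and lies in a fixed interval of length $2\Lambda s$. Hence $T_E\le8\Lambda s$, and (13) gives $\langle I\rangle_E\le Cms^{1-n}$.

The oscillation of $w$ on $B$ is at most $2(1+\Lambda)s$. Thus $\langle w\rangle_E\ge\langle w\rangle_B-Cms^{1-n}$. It follows that some $y\in E$ satisfies

$$w(y)-I(y)\ge\langle w\rangle_B-Cms^{1-n}.$$

Take $x'=X_{\tau(y)}(y)$. For almost every $t$,

$$\frac d{dt}w(X_t)\ge|\nabla v|^2-|\nabla v|\ge-\nu,$$

so $w(x')\ge w(y)-I(y)$. If $x'\notin\partial\Omega$, then $\tau(y)=1$, and Cauchy–Schwarz gives

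$$v(y)-v(x')=\int_0^1|\nabla v(X_t)|^2\,dt\ge(1-I(y))^2\ge\tfrac14.$$

Since $v(y)\le v(x)+1/8$, the claim follows. ∎

**Step 1: The upper bound.** Put $\mu=(|r_0[v]|-\eta)_+$ and $s=L^{1/n}$. Fix $x_0$ and write $d=u(x_0)$. If $d\le s$, use (6).

Otherwise let $z=x_0+d\omega$ be a nearest boundary point. For $\xi\perp\omega$ with $|\xi|<s$, the segment $x_0+\xi+t\omega$, $0\le t\le d-s$, lies in $B_d(x_0)$. It ends within $2s$ of $z$. Hence

$$v(x_0)\le G+3\Lambda s+(1+\eta)d+\int_0^{d-s}\mu(x_0+\xi+t\omega)\,dt.$$

After averaging over $\xi$, the last term is at most $CLs^{1-n}$. Thus $v-u\le G+\eta R+CL^{1/n}$.

**Step 2: Normalizing the lower bound.** If $\eta>1/2$, then (6) suffices. Otherwise consider $\tilde v=(v+G)/(1-\eta)$. It is nonnegative on $\partial\Omega$ and satisfies

$$|\nabla\tilde v|\le2\Lambda,\qquad\Delta\tilde v\le2K,\qquad(1-|\nabla\tilde v|)_+\le2\mu.$$

Also $u-v=G+\eta u+(1-\eta)(u-\tilde v)$. Pass to $2K\tilde v(x/(2K))$, which multiplies lengths by $2K$ and integrals by $(2K)^n$. After renaming, it suffices to prove

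$$u-v\le C\big(L^{1/n}+R^{\frac{n-1}{n+1}}L^{\frac2{n+1}}\big) \tag{14}$$

under the hypotheses

$$v|_{\partial\Omega}\ge0,\quad|\nabla v|\le\Lambda,\quad\Delta v\le1,\quad R\ge1,\quad\int_\Omega\nu\le L\le c.$$

**Step 3: A chain of descent steps.** Fix $x_0\in\Omega$ and put

$$w(x)=u(x_0)-|x-x_0|-v(x).$$

Then $w\le u-v\le(1+\Lambda)u$ on $\bar\Omega$. Define $s_0$ by $|B_{s_0}|=16L$.

We construct points $x_1,x_2,\dots$ and stop at the first index $J\ge0$ for which $w(x_J)\le(1+\Lambda)s_0$. Before stopping,

$$u(x_j)>s_0,\qquad-\Lambda u(x_j)\le v(x_j)<u(x_j). \tag{15}$$

We obtain $x_{j+1}$ by applying Lemma 4 at $x_j$ in one of two ways. In both cases its size conditions hold when $c$ is small enough.

*Exceptional steps.* If $u(x_j)\le2$ or $|x_j-x_0|\le2$, take $s=s_0$ and $m=L$. The Lipschitz bound on $w$ gives

$$w(x_{j+1})\ge w(x_j)-CL^{1/n}.$$

*Regular steps.* Otherwise take

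$$m=m_j:=\frac LR+\int_{Z(x_j)}\nu\le2L,\qquad s=m_j^{1/(n+1)}.$$

On $B_s(x_j)$ we have $|x-x_0|\ge1$, so $\Delta w\ge-n$. Thus $w+|x-x_j|^2/2$ is subharmonic there, and $\langle w\rangle_{B_s(x_j)}\ge w(x_j)-s^2/2$. Therefore

$$w(x_{j+1})\ge w(x_j)-Cm_j^{2/(n+1)}.$$

**Step 4: Summation.** Reaching $\partial\Omega$ stops the chain, and every other step lowers $v$ by at least $1/8$. By (15), the chain stops with $J\le CR$.

Consider an exceptional step. If $u(x_j)\le2$, then $v(x_j)\in[-2\Lambda,2]$. Otherwise the segment from $x_j$ to $x_0$ lies in $\Omega$, so $|v(x_j)-v(x_0)|\le2\Lambda$. Hence there are at most $C$ exceptional steps.

The spacing of the values $v(x_j)$ also shows that each point belongs to at most $C$ of the sets $Z(x_j)$. Thus the sum of $m_j$ over regular steps is at most $CL$. By Hölder's inequality,

$$u(x_0)-v(x_0)=w(x_0)\le CL^{1/n}+C\sum_jm_j^{\frac2{n+1}}\le CL^{1/n}+CR^{\frac{n-1}{n+1}}L^{\frac2{n+1}}.$$

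This is (14). ∎

### A.4 Proof of Theorem 1

For $x\in Q_j$, we have $|r_\varepsilon[u_\theta](x)|\le|r_\varepsilon[u_\theta](y_j)|+Hh$. Integrating over the partition gives

$$\int_\Omega\big(|r_\varepsilon[u_\theta]|-Hh\big)_+\le L_\varepsilon.$$

Apply Lemma 1 or Lemma 2 with $n=3$, $\eta=Hh$ and $L=L_\varepsilon$. It remains to prove $G:=G(u_\theta)\le E_\partial$.

Suppose that $G>0$, and let $z$ maximize $|u_\theta|$ on $\partial\Omega$. The tangential gradient vanishes at $z$. Taylor's formula along geodesics shows that $|u_\theta|\ge G/2$ on the disc about $z$ of radius $s=\min\{1,\sqrt{G/S}\}$.

If $s<\ell$, then $G<S\ell^2$. Otherwise Assumption 2 gives $L_m\ge\gamma s^2G/2$. This means that $G\le2L_m/\gamma$ or $G\le\sqrt{2SL_m/\gamma}$. ∎

### A.5 Proof of Theorem 2

Extend $u$ to $\mathbb R^3$ as $1-|x|$. Every function constructed below is radial near the unit sphere. When it is not $C^2$, we mollify it with a narrow radial kernel and subtract its constant boundary value, which tends to zero. This preserves gradient bounds and upper Hessian bounds. The approximations converge uniformly and in $W^{1,1}(\Omega)$. For a $C^{1,1}$ function they also converge in $W^{2,2}(\Omega)$. It therefore suffices to check the unsmoothed functions.

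**Parts 1 and 2.** For $T\ge0$, define

$$q_T(s)=\begin{cases}e^ss^{-2}\displaystyle\int_s^Tt^2e^{-t}\,dt,&0<s\le T,\\[2mm]-e^{-s}s^{-2}\displaystyle\int_T^st^2e^t\,dt,&s\ge T.\end{cases}$$

This function is $C^1$ on $(0,\infty)$ and solves $q'+2q/s=|q|-1$. For $s\ge T$, it takes values in $[-1,0]$. Given a profile $q$, put

$$v(x)=-\varepsilon\int_{|x|/\varepsilon}^{1/\varepsilon}q(s)\,ds.$$

Its residual is $|q|-1-q'-2q/s$, evaluated at $s=|x|/\varepsilon$.

For part 2, take $q=q_0$. It extends smoothly to $s=0$ with value zero, so $v\in C^2$ and $r_\varepsilon[v]=0$. Since

$$-q_0(s)=1-\frac2s+\frac{2(1-e^{-s})}{s^2},$$

we obtain $v(0)=1-2\varepsilon\log(1/\varepsilon)+O(\varepsilon)$.

For part 1, take $T=1/(2\varepsilon)$ and $a\in(0,1)$. Let $q=q_T$ on $[a,\infty)$, and let $q(s)=q_T(a)s/a$ on $[0,a]$. Then $v\in C^{1,1}$. On $(0,T]$ we have $q_T\le1+2/s+2/s^2$, so $|\nabla v|\le5/a^2$.

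The residual is supported in $\bar B_{a\varepsilon}$, where its modulus is at most $q_T(a)+1+3q_T(a)/a$. Using $a^2q_T(a)\le2e^a$, we get

$$\|r_\varepsilon[v]\|_1\le\Big(8\pi e^a\big(1+\tfrac a3\big)+\tfrac43\pi a^3\Big)\varepsilon^3<\kappa\varepsilon^3,$$

once $a$ is small in terms of $\kappa$. The same pointwise bound gives $\|r_\varepsilon[v]\|_2^2\le C_a\varepsilon^3$.

On $|x|=1/2$ we have $0\le v\le1/2$, and inside that sphere $v$ is radially increasing. Hence $u-v\ge1/2$ at the origin, while $u+v\ge1/2$ on $|x|=1/2$.

**Parts 3 and 4.** Let $\zeta_a(s)=\int_0^s\min(t/a,1)\,dt$. The Hessian of $\zeta_a(|x|)$ is at most $I/a$. Write $x=(x_1,x')$, choose $t>0$ with $t^2=K\sqrt L/11$, and put $a=4t/K$. Note that $t<1$ in part 3. Define

$$v_1=\min\big\{u,\ 1-\tfrac12L^{1/3}\big\},$$

$$v_2=\min\big\{u,\ \tfrac14t^2+\sqrt{1-t^2}\,(1-x_1)+t\,\zeta_a(|x'|)\big\},$$

$$v_3=\min\big\{u,\ \zeta_{4/K}(|x|)\big\}.$$

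Each function is 1-Lipschitz and equals $u$ near the sphere. Each becomes concave after subtracting $K|x|^2/8$, so its Laplacian is at most $3K/4$.

The function $v_1$ has loss $\pi L/6<L$ and error $L^{1/3}/2$.

The residual of $v_2$ vanishes almost everywhere outside the cylinder $|x'|<a$, and its modulus is at most $t^2$ inside. Its loss is therefore at most

$$2\pi a^2t^2=\frac{32\pi}{121}L<L.$$

Its error at the origin is at least $t^2/4=K\sqrt L/44$. Choosing whichever of $v_1$ and $v_2$ has the larger error proves part 3.

Finally, $v_3(0)=0$, and its loss is at most

$$\int_{B_{4/K}}\Big(1-\frac{K|x|}4\Big)dx=\frac{64\pi}{3K^3}<\frac{68}{K^3}.$$

This proves part 4. ∎

### A.6 Discussion on Assumptions

**Random samples.** Consider $M$ independent uniform points in a bounded connected Lipschitz domain of $\mathbb R^3$. García Trillos and Slepčev (2015) prove that, with probability $1-O(M^{-2})$, there is a map carrying the uniform measure to the empirical measure that moves points by at most $C(\log M/M)^{1/3}$. Its fibers provide the sets $Q_j$.

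For independent surface points with density bounded below, apply Chernoff's inequality to discs with dyadic radii centered on an $\ell/2$-net. A union bound gives Assumption 2 with $\ell=C(\log N/N)^{1/2}$ and a fixed $\gamma>0$, with probability $1-O(N^{-2})$. These events do not involve the network, so Theorem 1 holds on them for all networks simultaneously.

**Passing to networks.** Every $v\in C^2(\mathbb R^3)$ is a limit in $C^2(\bar\Omega)$ of trigonometric polynomials: cut off, extend periodically, and take Fejér means. These polynomials are sine networks with one hidden layer. For a fixed network,

$$\big|L_\varepsilon-\|r_\varepsilon[u_\theta]\|_1\big|\le|\Omega|Hh\longrightarrow0\qquad\text{as }h\to0.$$

If $v$ vanishes on $\partial\Omega$, then $E_\partial$ can also be made arbitrarily small. Thus sine networks reproduce the losses and errors in Theorem 2 to any desired accuracy.

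**The bounds can be arbitrarily small.** Let $\partial\Omega$ be smooth. The signed distance, taken positive inside, is smooth near $\partial\Omega$ and semiconcave near $\bar\Omega$ (Cannarsa and Sinestrari, 2004, Section 2.2). Its mollifications have $\Lambda=1$ and a common finite $K$. Their $L^1$ Eikonal residuals tend to zero, and so do the $C^2$ norms of their boundary values. Passing to networks and refining the samples makes (5) arbitrarily small.

For (4), let $u_\varepsilon\in C^{2,\alpha}(\bar\Omega)$ be the classical solution of $r_\varepsilon[u_\varepsilon]=0$ with zero boundary values, extended to a $C^2$ function on $\mathbb R^3$. Its existence follows from the standard Leray–Schauder method (Gilbarg and Trudinger, 2001, Chapter 11).

Suppose that $\Omega$ has exterior balls $B_b(z)$ of a common radius $b$, and let $\varepsilon\le b/4$. Comparison with $0$ and $2(|x-z|-b)$ gives $0\le u_\varepsilon\le2u$. Comparing $u_\varepsilon$ with its translates then gives $|\nabla u_\varepsilon|\le2$. Sufficiently close networks, on sufficiently fine samples, therefore satisfy Theorem 1(a) with $\Lambda=3$ and $\sigma\ge1/2$. For these networks, the right side of (4) is $2\varepsilon\log(1+R/\varepsilon)+O(\varepsilon)$.
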